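\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\CF}{\mathfrak{C}(\mathcal{F})}
\newcommand{\Rad}{\widehat{\mathfrak{R}}_n}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Minimax Bound for Adversarial Learning:\\
A Monotonicity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Tu, Zhang and Tao for the
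worst-case risk over a Wasserstein ball, with its original constants. The known
argument confines the optimal dual multiplier to a bounded interval and then
covers that interval. We show that the multiplier need not be located. The dual
envelopes of a loss decrease pointwise with the multiplier, so sorting them by
their empirical means covers all of them at once. The resulting bound implies
the original one, holds for all radii simultaneously, and requires neither a
Lipschitz condition nor a bounded instance space. We illustrate it on SVMs and
neural networks.
\end{abstract}

\section{Introduction}
A predictor that is accurate on clean data may fail when its inputs are slightly
perturbed \cite{sze}. Perturbations of size at most $\epsilon$ move the data
distribution by at most $\epsilon$ in Wasserstein distance. The adversarial risk
is therefore controlled by the largest risk over a Wasserstein ball, and one
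would like to estimate this local worst-case risk from a sample.

Building on Lee and Raginsky \cite{lr}, Tu, Zhang and Tao
\cite[Theorem~1]{tzt} bounded the excess of the local worst-case risk over its
empirical version. Their bound is the usual covering number bound plus the term
$12\sqrt{\pi}\,\Lambda_\epsilon\operatorname{diam}(\cZ)/\sqrt n$. Here
$\Lambda_\epsilon$ is the length of an interval containing the optimal
multipliers $\lambda$ of a dual problem. Their proof invokes the strong duality
theorem of Gao and Kleywegt \cite{gk}, locates the multiplier by analyzing the
dual objective under a weak Lipschitz condition, and applies chaining to the
product of the loss class and the interval.

In this paper we replace the analysis of the multiplier by one observation. If
two functions satisfy $0\le g-g'\le w$, then
\[
\frac1n\sum_{i=1}^n\big(g(z_i)-g'(z_i)\big)^2
\le w\Big(\frac1n\sum_{i=1}^n g(z_i)-\frac1n\sum_{i=1}^n g'(z_i)\Big).
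\]
For a fixed loss, the functions in the dual problem are ordered by $\lambda$. To
cover them it is thus enough to cover their means, which lie in a bounded
interval however large $\lambda$ is. This has two consequences.
\begin{itemize}
\item We obtain a shorter proof of \cite[Theorem~1]{tzt}, restated below as
Theorem~\ref{thm:tzt}. It uses no lemma of \cite{tzt} and quotes no duality
theorem. The only result taken without proof is the textbook Rademacher
generalization bound.
\item The same proof gives a stronger statement, Theorem~\ref{thm:main}. Two of
the three original assumptions are dropped, all radii are treated on a single
event, and the extra term is at most $20M/\sqrt n$ for losses with values in
$[0,M]$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and the ideas we borrow, and
Section~\ref{sec:setup} fixes notation. The proof occupies
Section~\ref{sec:main}. Examples follow in Section~\ref{sec:examples}, and
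Section~\ref{sec:conclusions} concludes. Numbered results of \cite{tzt} are
those of its arXiv version.

\section{Related Work}\label{sec:related}

\subsection{Generalization in Supervised Learning}
Our probabilistic tools are the same as in \cite{lr,tzt}: Rademacher complexity
\cite{mrt} and Dudley's chaining \cite{dud}. Discretizing an ordered family of
functions according to their means is also classical. It is the quantile device
used for empirical distribution functions; see \cite[Example~19.6]{vdv}. Our
contribution is to apply it to the dual multiplier, a use we have not found in
earlier work.

\subsection{Minimax Statistical Learning}
Strong duality for Wasserstein balls was established in general form in
\cite{bm,gk}. Zhang, Yang and Gao \cite{zyg} gave a short proof based on
concavity in the radius. Our Lemma~\ref{lem:line} is their idea specialized to
an empirical distribution, where no measurable selection is needed.

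The reduction to the class of dual envelopes, and the transfer of uniform covers
from losses to envelopes, come from Lee and Raginsky \cite{lr}; see also
\cite{snd} for a fixed multiplier. In \cite{lr}, the multiplier is either
bounded by a smoothness assumption or paid for by a term of order
$\sqrt{\log(\lambda+1)/n}$. The argument of \cite{tzt} sharpens the first option
by bounding the multiplier from both sides. More recently, Birrell and Shen
\cite{bs} covered the whole range $\lambda>0$ for a family of transport costs.
They assume Lipschitz losses, prove that the envelopes converge uniformly as
$\lambda\to\infty$, and place a grid on the remaining bounded interval. Le and
Malick \cite{lm}, who compare the empirical worst-case risk with the ordinary
expected risk, rely on a lower bound for the multiplier. The proof below needs
no estimate of this kind.

\subsection{Learning with Adversaries}
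Khim and Loh \cite{kl} and Yin, Ramchandran and Bartlett \cite{yrb} bound the
adversarial risk of linear classifiers and neural networks by using the
structure of these models. We follow \cite{tzt} in treating a general loss class
through its uniform covering numbers.

\section{Problem Setup}\label{sec:setup}
Let $(\cZ,d)$ be a metric space and $P$ a Borel probability measure on it. Let
$z_1,\dots,z_n$ be i.i.d.\ with law $P$, and let $P_n$ be their empirical
distribution. We write $Qg=\int g\,dQ$ and $\|g\|_n=(P_ng^2)^{1/2}$. A
\emph{$u$-net} of a set is a subset that has a point within distance $u$ of each
element of the set.

Let $\cF$ be a nonempty class of loss functions on $\cZ$. Its entropy integral
and its oscillation are
\[
\CF:=\int_0^\infty\sqrt{\log\cN(\cF,\|\cdot\|_\infty,u/2)}\,du,
\qquad
\omega:=\sup_{f\in\cF}\,(\sup f-\inf f).
\]
Here $\cN$ is the covering number, and it does not matter whether the centers
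are required to lie in $\cF$. We take $\CF<\infty$, since otherwise the bounds
are trivial.

In supervised learning, $\cZ=\mathcal X\times\mathcal Y$ and $f(x,y)=l(h(x),y)$
for a hypothesis $h$. An adversary $\cB$ may replace $x$ by any point of a
nonempty set $N(x)\subset\mathcal X$. It has radius $\epsilon_\cB$ if
$d((x,y),(x',y))\le\epsilon_\cB$ whenever $x'\in N(x)$.

\begin{definition}
The adversarial expected risk of $f$ is
\[
R_P(f,\cB):=\E_{(x,y)\sim P}\Big[\sup_{x'\in N(x)}f(x',y)\Big],
\]
whenever the integrand is measurable.
\end{definition}

\section{Main Results}\label{sec:main}
We first bound the generalization gap by the deviation of a single envelope. We
then control all envelopes together by monotonicity, and read off the risk
bounds.

\subsection{Wasserstein Distance and Local Worst-case Risk}
Let $W(Q,Q')$ be the infimum of $\int d(z,z')\,d\pi(z,z')$ over all couplings
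$\pi$ of $Q$ and $Q'$. The local worst-case risk at radius $\epsilon\ge0$,
written $R_{\epsilon,1}$ in \cite{tzt}, is
\[
R_\epsilon(Q,f):=\sup\{Q'f: W(Q,Q')\le\epsilon\}.
\]
In particular, $R_0(Q,f)=Qf$. The hypotheses of \cite{tzt} are as follows.

\begin{assumption}\label{a1}
$D:=\operatorname{diam}(\cZ)$ is finite.
\end{assumption}
\begin{assumption}\label{a2}
Every $f\in\cF$ is upper semicontinuous and takes values in $[0,M]$.
\end{assumption}
\begin{assumption}\label{a3}
For each $f\in\cF$ and $z\in\cZ$, some finite $\lambda$ satisfies
$f(z')-f(z)\le\lambda d(z,z')$ for all $z'\in\cZ$.
\end{assumption}

Assumption~\ref{a2} is in force throughout, with semicontinuity used only for
measurability. The other two are not needed before Theorem~\ref{thm:tzt}.

Define the \emph{envelopes} of $f$ by
\[
\varphi_{\lambda,f}(z):=\sup_{z'\in\cZ}\{f(z')-\lambda d(z,z')\}
\quad(0\le\lambda<\infty),\qquad \varphi_{\infty,f}:=f.
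\]
They are Borel, since a supremum of continuous functions is Borel. It is
immediate from the definition that
\begin{equation}\label{eq:basic}
f\le\varphi_{\mu,f}\le\varphi_{\lambda,f}\le\sup f\quad(\lambda\le\mu),
\qquad
\|\varphi_{\lambda,f}-\varphi_{\lambda,f'}\|_\infty\le\|f-f'\|_\infty .
\end{equation}

\begin{lemma}\label{lem:line}
For every sample, every $f\in\cF$ and every $\epsilon\ge0$, there is
$\lambda\in[0,\infty]$ such that
\[
R_\epsilon(P,f)-R_\epsilon(P_n,f)\le(P-P_n)\varphi_{\lambda,f}.
\]
\end{lemma}
\begin{proof}
For $\epsilon=0$ take $\lambda=\infty$. Let $\epsilon>0$. The function
$v(r)=R_r(P_n,f)$ is bounded and nondecreasing on $[0,\infty)$, and mixing
couplings shows that it is concave. It therefore has a supporting line at
$\epsilon$, of some finite slope $\lambda\ge0$. Moving each $z_i$ to an
arbitrary point $z_i'$ costs $r=\frac1n\sum_i d(z_i,z_i')$, so
\[
\frac1n\sum_{i=1}^n\big(f(z_i')-\lambda d(z_i,z_i')\big)
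\le v(r)-\lambda r\le v(\epsilon)-\lambda\epsilon .
\]
Taking the supremum over $z_1',\dots,z_n'$ gives
\begin{equation}\label{eq:lower}
\lambda\epsilon+P_n\varphi_{\lambda,f}\le R_\epsilon(P_n,f).
\end{equation}
Integrating $f(z')\le\lambda d(z,z')+\varphi_{\lambda,f}(z)$ against couplings
with first marginal $P$ gives
\begin{equation}\label{eq:upper}
R_\epsilon(P,f)\le\lambda\epsilon+P\varphi_{\lambda,f}.
\end{equation}
The lemma follows from \eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

\subsection{Monotone Envelopes}
For a class $\cG$ of functions and independent uniform signs $\sigma_i$, put
\[
\Rad(\cG):=\E_\sigma\sup_{g\in\cG}\frac1n\sum_{i=1}^n\sigma_ig(z_i).
\]
We use two standard facts.

\begin{proposition}[{\cite[Theorem~3.3]{mrt}}]\label{prop:rad}
Let $\cG$ be a class of measurable functions with values in
$[0,M]$.\footnote{The suprema to which we apply this are measurable. They can be
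restricted to countable subclasses, because $\cF$ is totally bounded in the
uniform norm and $\varphi_{\lambda,f}(z)$ is continuous in
$\lambda\in[0,\infty)$.} For $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
\sup_{g\in\cG}(P-P_n)g\le2\,\E\,\Rad(\cG)+M\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{proposition}

\begin{proposition}[Dudley's chaining bound]\label{prop:dudley}
Let $r>0$ and $r_k=2^{-k}r$. If $T_k$ is a finite $r_k$-net of
$(\cG,\|\cdot\|_n)$ for each $k\in\mathbb Z$, then
\[
\sqrt n\,\Rad(\cG)\le\sum_{k\in\mathbb Z}2r_k\sqrt{2\log|T_k|}.
\]
\end{proposition}

Appendix~\ref{app:dudley} recalls the usual proof, so that the constant can be
checked. The next lemma is the key step.

\begin{lemma}\label{lem:chain}
Let $\cG$ be a family of functions that is totally ordered pointwise, with
$\|g-g'\|_\infty\le w$ for all $g,g'\in\cG$. For every integer $m\ge1$,
$(\cG,\|\cdot\|_n)$ has a $(w/\sqrt m)$-net with at most $m$ elements.
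\end{lemma}
\begin{proof}
The means $P_ng$ lie in an interval of length $w$. Cut it into $m$ equal pieces,
and keep one function for each piece that contains a mean. If $P_ng$ and $P_ng'$
lie in the same piece, then, since $g-g'$ does not change sign,
\[
\|g-g'\|_n^2\le w\,P_n|g-g'|=w\,|P_ng-P_ng'|\le w^2/m.\qedhere
\]
\end{proof}

Fix $\delta\in(0,1)$ and write
\[
\Delta(w):=\frac{24\,\CF}{\sqrt n}+M\sqrt{\frac{\log(1/\delta)}{2n}}
+\frac{20\,w}{\sqrt n}.
\]

\begin{lemma}\label{lem:dev}
Let $I\subset[0,\infty]$ be a fixed interval, and suppose that
$\|\varphi_{\lambda,f}-\varphi_{\mu,f}\|_\infty\le w$ for all $\lambda,\mu\in I$
and $f\in\cF$. With probability at least $1-\delta$,
\[
(P-P_n)\varphi_{\lambda,f}\le\Delta(w)
\qquad\text{for all }\lambda\in I\text{ and }f\in\cF.
\]
\end{lemma}
\begin{proof}
Let $\Phi=\{\varphi_{\lambda,f}:\lambda\in I,\ f\in\cF\}$. By
Proposition~\ref{prop:rad}, it suffices to show that
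$\sqrt n\,\Rad(\Phi)\le12\,\CF+10w$ for every sample. We may assume $w>0$, as
the case $w=0$ of this inequality follows by a limit.

For $k\in\mathbb Z$, put $u_k=2^{-k}w$ and
$N_k=\cN(\cF,\|\cdot\|_\infty,u_k/2)$. Picking a member of $\cF$ in each ball of
a minimal cover gives a uniform $u_k$-net of $\cF$ with at most $N_k$ elements.
For each $f$ in this net, Lemma~\ref{lem:chain} gives a $u_k$-net of
$\{\varphi_{\lambda,f}:\lambda\in I\}$ with at most $4^{\max(k,0)}$ elements. By
\eqref{eq:basic}, the union of the latter nets is a $2u_k$-net of
$(\Phi,\|\cdot\|_n)$. Proposition~\ref{prop:dudley} yields
\[
\sqrt n\,\Rad(\Phi)\le4\sqrt2\,\Big(\sum_{k\in\mathbb Z}u_k\sqrt{\log N_k}
+w\sqrt{\log4}\,\sum_{k\ge1}2^{-k}\sqrt k\Big).
\]
The first sum is at most $2\,\CF$, by comparison of its $k$th term with the
integral over $[u_k/2,u_k]$. The second is at most
$(\sum_{k\ge1}2^{-k}k)^{1/2}=\sqrt2$, by Jensen's inequality. Finally,
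$8\sqrt2<12$ and $8\sqrt{\log4}<10$.
\end{proof}

\subsection{Adversarial Risk Bounds}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{a2} alone, with probability at least $1-\delta$,
simultaneously for all $f\in\cF$ and all $\epsilon\ge0$,
\[
R_\epsilon(P,f)-R_\epsilon(P_n,f)\le\frac{24\,\CF}{\sqrt n}
+M\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{20\,\omega}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:basic}, Lemma~\ref{lem:dev} applies with $I=[0,\infty]$ and
$w=\omega$. Combine it with Lemma~\ref{lem:line}.
\end{proof}

To recover the theorem of \cite{tzt}, we only have to unpack its constant
$\Lambda_\epsilon$. Let $\epsilon>0$. Given $f$ and $P_n$, the function
\[
\psi_{f,P_n}(\lambda):=P_n(\varphi_{\lambda,f}-f),\qquad0\le\lambda<\infty,
\]
is nonnegative and nonincreasing. Under Assumption~\ref{a3} it vanishes for
large $\lambda$. Set
\[
\lambda^+:=\inf\{\lambda:\psi_{f,P_n}(\lambda)=0\},\qquad
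\lambda^-:=\sup\{\lambda:\psi_{f,P_n}(\lambda)=\lambda^+\epsilon\},
\]
with $\lambda^-:=0$ if the second set is empty or if
$\lambda^+=0$.\footnote{The case $\lambda^+=0$ is left implicit in \cite{tzt}.
There the interval $[\lambda^-,\lambda^+]$ is to contain the optimal multiplier,
which in this case is $0$.} Then $\lambda^-\le\lambda^+$. Attach to the pair
$(f,P_n)$ the interval
\begin{equation}\label{eq:interval}
[0,M/\epsilon]\ \text{ if }\lambda^+\epsilon\ge M,\qquad
[\lambda^-,\lambda^+]\ \text{ otherwise.}
\end{equation}
Let $\zeta^-$ and $\zeta^+$ be the infimum and supremum of the union of these
intervals over all $f\in\cF$ and all empirical distributions $P_n$ on $\cZ$, and
let $\Lambda_\epsilon:=\zeta^+-\zeta^-$. Following \cite[Remarks~2 and~3]{tzt},
we set $\Lambda_0:=0$.

\begin{theorem}[{Tu, Zhang and Tao \cite[Theorem~1]{tzt}}]\label{thm:tzt}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\epsilon\ge0$. With probability
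at least $1-\delta$, simultaneously for all $f\in\cF$,
\[
R_\epsilon(P,f)-R_\epsilon(P_n,f)\le\frac{24\,\CF}{\sqrt n}
+M\sqrt{\frac{\log(1/\delta)}{2n}}
+\frac{12\sqrt\pi}{\sqrt n}\,\Lambda_\epsilon D.
\]
\end{theorem}
\begin{proof}
For $\epsilon=0$, this is Lemma~\ref{lem:dev} with $I=\{\infty\}$ and $w=0$. For
$\epsilon\ge D$, the ball around $P_n$ contains every point mass, so
$R_\epsilon(P_n,f)=\sup f$ and the left side is at most $0$.

Let $0<\epsilon<D$. Since $20<12\sqrt\pi$, by Theorem~\ref{thm:main} it suffices
to check that $\omega\le\Lambda_\epsilon D$. If the first case of
\eqref{eq:interval} ever occurs, then $\Lambda_\epsilon D\ge M\ge\omega$.
Otherwise, for any $f$ and $z$, the sample $(z,\dots,z)$ has
$\psi_{f,P_n}(0)=\sup f-f(z)$ and satisfies
\[
\zeta^-\epsilon\le\lambda^-\epsilon\le\sup f-f(z)\le\lambda^+D\le\zeta^+D.
\]
The second inequality holds because either $\lambda^-=0$, or $\lambda^+\epsilon$
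is a value of $\psi_{f,P_n}$ and hence at most $\psi_{f,P_n}(0)$. The third
holds because $\psi_{f,P_n}(\lambda)=0$ implies $f(z')-f(z)\le\lambda D$ for all
$z'$. The infimum over $z$ now gives $\zeta^-=0$, and the supremum over $z$ and
$f$ gives $\omega\le\zeta^+D=\Lambda_\epsilon D$.
\end{proof}

\begin{remark}
Nothing above uses the location of the multiplier, so Lemmas~3 and~4 of
\cite{tzt} are not needed. Assumptions~\ref{a1} and~\ref{a3} enter only in the
comparison of $\omega$ with $\Lambda_\epsilon D$. That comparison uses the fact
that the union defining $\Lambda_\epsilon$ runs over all empirical
distributions. Appendix~\ref{app:support} shows that Theorem~\ref{thm:tzt} also
holds if the union is restricted to a set of samples of probability one.
\end{remark}

\begin{remark}
For positive radii, the proof of Theorem~\ref{thm:main} uses only that the cost
$d$ is continuous, nonnegative and zero on the diagonal. Replacing $d$ by $d^p$
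and $\epsilon$ by $\epsilon^p$ gives the same bound for $p$-Wasserstein balls,
for each $1\le p<\infty$.
\end{remark}

The adversarial risk bound \cite[Corollary~1]{tzt} takes the following form.

\begin{corollary}\label{cor:adv}
Under Assumption~\ref{a2}, with probability at least $1-\delta$, for all
$f\in\cF$ and all adversaries $\cB$ of finite radius,
\[
R_P(f,\cB)\le P_nf+\inf_{0\le\lambda<\infty}
\{\lambda\epsilon_\cB+\psi_{f,P_n}(\lambda)\}+\Delta(\omega).
\]
Under Assumption~\ref{a3}, the infimum is at most $\lambda^+\epsilon_\cB$.
\end{corollary}
\begin{proof}
For $x'\in N(x)$ we have
$f(x',y)\le\lambda\epsilon_\cB+\varphi_{\lambda,f}(x,y)$. Hence
$R_P(f,\cB)\le\lambda\epsilon_\cB+P\varphi_{\lambda,f}$ for every finite
$\lambda\ge0$. Apply Lemma~\ref{lem:dev} with $I=[0,\infty]$ and $w=\omega$. For
the last claim, let $\lambda\downarrow\lambda^+$.
\end{proof}

\section{Example Bounds}\label{sec:examples}

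\subsection{Support Vector Machines}
Let $\mathcal X$ be the Euclidean ball of radius $r$ about the origin of
$\mathbb R^m$, let $\mathcal Y=\{-1,1\}$, and let
$d((x,y),(x',y'))=\|x-x'\|_2+\mathbf 1_{y\ne y'}$. Take the hinge losses
$f(x,y)=\max\{0,1-y\,\theta\cdot x\}$ with $\|\theta\|_2\le a$. They are
Lipschitz, with $M=1+ar$ and $\omega\le2ar$. As in \cite{tzt}, the volume bound
gives $\cN(\cF,\|\cdot\|_\infty,u/2)\le(6ar/u)^m$ for $u<2ar$, and one ball
suffices for larger $u$. Thus $\CF\le6ar\sqrt m$. By Corollary~\ref{cor:adv},
with probability at least $1-\delta$, for all $f$ and $\cB$,
\[
R_P(f,\cB)\le P_nf+\lambda^+\epsilon_\cB+\frac{ar(144\sqrt m+40)}{\sqrt n}
+(1+ar)\sqrt{\frac{\log(1/\delta)}{2n}}.
\]

\subsection{Neural Networks}
For networks composed with the ramp loss, $\omega\le M=1$. The term containing
$\Lambda_\epsilon$ in \cite[Corollary~4]{tzt} can therefore be replaced by
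$20/\sqrt n$, whatever the depth, weights and margin.

The gain can be arbitrarily large even for a single ramp. Take $\cZ=[0,1]$,
$\cF=\{f\}$ with $f(z)=\min\{1,Lz\}$ and $L>1$, $M=1$, and $\epsilon=1/L$. The
sample $(0,\dots,0)$ has $\lambda^+=L$, so its interval \eqref{eq:interval} is
$[0,L]$. Hence $\Lambda_\epsilon D\ge L$, while $\omega=1$.

\section{Conclusions}\label{sec:conclusions}
The bound of Tu, Zhang and Tao follows from a supporting line, a pigeonhole
argument for ordered functions, and the standard Rademacher and chaining
estimates. Indexing the envelopes by their empirical means removes the need to
locate the multiplier, and with it the Lipschitz and diameter assumptions. Like
the original, our argument needs bounded losses and covers $\cF$ in the uniform
norm. It would be useful to know which weaker measures of the complexity of
$\cF$ still control its envelopes.

\appendix

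\section{Proof of Proposition~\ref{prop:dudley}}\label{app:dudley}
Put $X_g=n^{-1/2}\sum_i\sigma_ig(z_i)$, so that
$\E_\sigma e^{tX_g}\le e^{t^2\|g\|_n^2/2}$. By Jensen's inequality, the maximum
of $X_g$ over $m$ functions with $\|g\|_n\le\rho$ has expectation at most
$\inf_{t>0}(t^{-1}\log m+t\rho^2/2)=\rho\sqrt{2\log m}$. Pair each $g\in T_k$
with some $g'\in T_{k-1}$ at distance at most $r_{k-1}=2r_k$. Applying this
estimate to the differences $g-g'$ gives
\[
\E_\sigma\max_{g\in T_k}X_g\le\E_\sigma\max_{g\in T_{k-1}}X_g
+2r_k\sqrt{2\log|T_k|}.
\]
We may assume that the series in the proposition converges. Then some $T_j$ is a
singleton, and the expected maximum over it is $0$. Sum the inequality over
$j<k\le K$, use $\sup_{\cG}X_g\le\max_{T_K}X_g+\sqrt n\,r_K$, and let
$K\to\infty$. \qed

\section{A Smaller Union in Theorem~\ref{thm:tzt}}\label{app:support}
This appendix is not needed for the results above. Let $\epsilon>0$, and define
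$\zeta^\pm$ and $\Lambda_\epsilon$ using only the samples in a fixed set of
probability one. We show that Theorem~\ref{thm:tzt} still holds.

Take such a sample, a loss $f$, and the slope $\lambda$ from the proof of
Lemma~\ref{lem:line}. Inequality \eqref{eq:upper} is valid for every
distribution and every finite multiplier. Apply it to $P_n$ with multipliers
decreasing to $\lambda^+$. Together with \eqref{eq:lower} and $0\le f\le M$,
this gives
\[
\lambda\epsilon+\psi_{f,P_n}(\lambda)\le R_\epsilon(P_n,f)-P_nf
\le\min\{M,\lambda^+\epsilon\}.
\]
If $\lambda=0$, then $\varphi_{\lambda,f}$ is constant and the gap in
Lemma~\ref{lem:line} is at most $0$. If $\lambda>0$, the display gives
$\lambda\le\min\{M/\epsilon,\lambda^+\}$ and
$\psi_{f,P_n}(\lambda)<\lambda^+\epsilon$. The latter forces
$\lambda\ge\lambda^-$, so $\lambda\in[\zeta^-,\zeta^+]$. Since
$\|\varphi_{\lambda,f}-\varphi_{\mu,f}\|_\infty\le|\lambda-\mu|D$,
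Lemma~\ref{lem:dev} with $I=[\zeta^-,\zeta^+]$ and $w=\Lambda_\epsilon D$
completes the proof. \qed

\end{document}
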